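# The Cost of Reordering the Factors in TensorSketch

Claude

*Autonomous unpublished manuscript*

## Abstract

`TensorSketch` compresses $\mathbf x_1\otimes\cdots\otimes\mathbf x_p$ to $D$ numbers and can absorb the factors in any order. Its variance is exponential in $p$, and Sharma et al. (2026) lower the bound from $3^p/D$ to $O(2^p/D)$ with complex signs. Tree and tensor-train sketches avoid the exponential, but are built for one order of evaluation. We ask what it costs for a single sketch to support $k$ given orders. The cost is measured by *width*, the dimension of the linear summaries held along the way.

For every fixed $k\ge2$, the worst-case width needed for constant variance is $2^{\Theta(p^{1-1/k})}$. The upper bound changes only the sign function of `TensorSketch` and has variance at most $4/D$. The lower bound covers every distribution on linear maps, even biased ones of constant distortion. At smaller width $W$ and large input dimension, the optimal variance is $2^{p-\Theta(p^{1/k}\log W)}$. Thus two orders already make the base $2$ optimal at polynomial width. For any family of partial products, we determine the logarithm of the optimal width up to a factor $O(\log^3p)$.

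## 1 Introduction

The polynomial kernel $\langle\mathbf x,\mathbf y\rangle^p$ is the inner product of two tensors with $d^p$ entries. A tensor sketch is a random linear map $\Phi:(\mathbb R^d)^{\otimes p}\to\mathbb R^D$ that approximately preserves such inner products and can be applied without forming the tensors.

`TensorSketch` (Pagh, 2013; Pham and Pagh, 2013) hashes each factor and convolves the results. Since convolution is commutative and associative, every subset of the factors has a linear summary of size $D$, and these summaries can be merged in any order. Linearity lets partial results be added, which is how the sketch is applied to a tensor train. Freedom of order lets the *same* sketch be applied to tensor trains whose modes are arranged differently, so that they can be compared.

The variance of `TensorSketch` on unit inputs is at most $(3^p-1)/D$. The Complex-to-Real (CtR) variant of Sharma et al. (2026) has the bound $(2^{p+1}-2)/D$ and keeps the freedom of order. The recursive sketch of Ahle et al. (2020) needs only polynomial dimension, but fixes one evaluation tree. We determine what happens between one order and all orders.

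**Contributions.**

- For any $k\ge2$ orders, we construct an unbiased sketch with variance at most $4/D$ and width $D\cdot2^{O(p^{1-1/k})}$. It does constant work per nonzero entry of each factor (Theorem 2).
- For fixed $k$, we prove that width $2^{\Omega(p^{1-1/k})}$ is necessary, both for explicit orders and for random ones. We also determine the trade-off between width and variance below this threshold (Theorem 4 and Corollary 5).
- For a general family of partial products, we show that the width is governed by the number of cells in the Venn diagrams of its members (Corollary 5).

The lower bounds rest on an entropy inequality (Lemma 6). Suppose a tensor has small entropy across a few cuts that together separate its modes. Then it has small entropy across a typical one of all $2^p$ cuts.

**Implications of our results.** Take two tensor trains of bond dimension $r$, given in two arbitrary orders. Their distance can be estimated to *relative* error $\varepsilon$ in time $2^{O(\sqrt p)}\,\mathrm{poly}(d,r,1/\varepsilon)$. The guarantee of CtR `TensorSketch` has $2^p$ in place of $2^{O(\sqrt p)}$. In the other direction, no new choice of signs, hash functions or algebra can lower the base $2$ while keeping polynomial width in two arbitrary orders.

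**Organization of the paper.** Section 2 discusses earlier work and Section 3 defines width. Section 4 gives the sketch, Section 5 the lower bounds, and Section 6 the limitations and open questions.

## 2 Related Work

Avron et al. (2014) proved a bound of order $3^p/D$ for `TensorSketch` on general tensors. Wacker et al. (2023) introduced CtR sketches with dense projections, and Sharma et al. (2026) carried the idea over to hashing. Ahle et al. (2020) proved exponential lower bounds for `TensorSketch` and for row-wise products of independent matrices. Those lower bounds concern particular distributions.

Polynomial dependence on $p$ is achieved by tree sketches (Ahle et al., 2020) and tensor-train sketches (Rakhshan and Rabusseau, 2020; Cazeaux et al., 2026; Camaño et al., 2026). Each is designed around one tree or order. Ma and Solomonik (2022) fit a Gaussian network to a given contraction tree and prove cost lower bounds within a class of such networks. We know of no earlier work that determines the cost of supporting two orders.

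Closest to our lower bound is the work of Florido-Llinàs et al. (2024). They use rank and purity arguments to show that a matrix product state which stays compressible after reordering is essentially a short sum of product states. They assume translation invariance, injectivity or decay of correlations. Lemma 6 has a weaker conclusion but needs no such assumption.

Our construction borrows $k$-d trees and their analysis (Bentley, 1975; Lee and Wong, 1977) and low-crossing spanning trees (Chazelle and Welzl, 1989). Laying an existing tensor-train sketch along a low-crossing path would give width $p^{O(p^{1-1/k})}$. We remove the factor $\log p$ from this exponent using quadratic signs, of the kind that define graph states (Hein et al., 2004). The sum over cuts in Lemma 7 also appears in the product test of Harrow and Montanaro (2013). Averaging a submodular function over random sets is a device used by Feige et al. (2011).

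## 3 Preliminaries

**Notation.** Throughout, $p\ge2$ and $\log$ has base $2$. Norms of vectors and tensors are Euclidean. The standard basis of $(\mathbb R^d)^{\otimes p}$ is $(\mathbf e_u)_{u\in[d]^p}$. A sketch *has variance at most $V$* if, for all unit tensors $X,Y$, the estimate $\langle\Phi X,\Phi Y\rangle$ has mean $\langle X,Y\rangle$ and variance at most $V$. Evaluating a hash value of $O(\log(pD))$ bits takes unit time.

**Definition 1 (CtR `TensorSketch`; Sharma et al., 2026).** Let $D=2m$. For $j\in[p]$, take independent uniformly random functions $h_j:[d]\to\mathbb Z_m$ and $s_j:[d]\to\{\pm1,\pm i\}$. Put $H(u)=\sum_jh_j(u_j)$ and $\mathbf C\mathbf e_u=\big(\prod_js_j(u_j)\big)\mathbf e_{H(u)}$. The sketch is $X\mapsto(\mathrm{Re}\,\mathbf CX,\mathrm{Im}\,\mathbf CX)$.

**Definition 2 (Width).** View a linear map $\Phi:(\mathbb R^d)^{\otimes p}\to\mathbb R^D$ as an array $T$ with output mode $0$ and input modes $1,\dots,p$. For $U\subseteq\{0\}\cup[p]$, let $T_U$ be the matrix with rows indexed by the modes in $U$ and columns by the other modes. The *width* of $\Phi$ on a family $\mathcal F$ of subsets of $[p]$ is
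$$\max\Big(D,\ \max_{A\in\mathcal F}\operatorname{rank}T_A\Big).$$
The width on a collection of orders of $[p]$ is the width on the family of all their prefixes. For random maps, width bounds must hold almost surely.

The rank of $T_A$ is the least $r$ such that $\Phi=\Psi\circ(L_A\otimes I)$ for linear maps $\Psi$ and $L_A:(\mathbb R^d)^{\otimes A}\to\mathbb R^r$. In particular, suppose $\Phi$ is computed in the order $\pi$ by bilinear updates $\mathbf z_t=B_t(\mathbf z_{t-1},\mathbf x_{\pi(t)})$ with states of dimension at most $W$. Then it has width at most $W$ on $\pi$. This is the measure of Nisan (1991).

**Definition 3 (Atoms).** The *atoms* of $A_1,\dots,A_t\subseteq[p]$ are the nonempty cells of their Venn diagram. Write $N(A_1,\dots,A_t)$ for their number, and put
$$\sigma(\mathcal F)=\max_{t\ge0,\ A_1,\dots,A_t\in\mathcal F}\frac{N(A_1,\dots,A_t)}{t+1}\ \ge1.$$

**Definition 4 (Entropy and purity).** Let $\lambda_1,\lambda_2,\dots$ be the squared singular values of $T_U$. Put $Q_U(T)=\sum_i\lambda_i^2$. If $\|T\|=1$, put $\mathcal E(U)=-\sum_i\lambda_i\log\lambda_i$.

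For $\|T\|=1$ we have $\mathcal E(\emptyset)=0$, $\mathcal E(U)=\mathcal E(U^c)$ and $\mathcal E(U)\le\log\operatorname{rank}T_U$. Jensen's inequality gives $Q_U(T)\ge2^{-\mathcal E(U)}$. We also use strong subadditivity (Lieb and Ruskai, 1973): for all sets of modes $U,U'$,
$$\mathcal E(U\cap U')+\mathcal E(U\cup U')\le\mathcal E(U)+\mathcal E(U').\tag{1}$$

## 4 Tree-Signed `TensorSketch`

| Sketch | Orders supported | Variance | Width |
|---|---|---|---|
| `TensorSketch` | all | $(3^p-1)/D$ | $D$ |
| CtR `TensorSketch` | all | $(2^{p+1}-2)/D$ | $D$ |
| Tree and train sketches | one given order | $O(1)$ | $\mathrm{poly}(p)$ |
| Theorem 2(a) | any $k$ given orders | $4/D$ | $D\cdot2^{O(p^{1-1/k})}$ |
| Any sketch (Corollary 5) | worst-case or random $k$ orders | $\le1$ | $2^{\Omega(p^{1-1/k})}$ |

*Table 1: Variance and width bounds for fixed $k\ge2$.*

We keep the hash function of Definition 1 and multiply its signs by one quadratic phase for each selected node of a tree.

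**Definition 5 (Tree-signed `TensorSketch`).** Fix a rooted binary tree with leaf set $[p]$ and a set $J$ of its internal nodes. Write $P_v$ for the leaves below $v$, and $v0,v1$ for the children of $v$. In addition to $h_j$ and $s_j$, draw independent uniformly random functions $g_{v,j}:[d]\to\mathbb F_2^3$ for $v\in J$ and $j\in P_v$. For $A\subseteq[p]$ and $u\in[d]^A$, put
$$g_v^A(u)=\Big(\sum_{j\in A\cap P_{v0}}g_{v,j}(u_j),\ \sum_{j\in A\cap P_{v1}}g_{v,j}(u_j)\Big)\in\mathbb F_2^6.$$
With $\chi(\alpha,\beta)=(-1)^{\alpha\cdot\beta}$, define
$$S(u)=\prod_{j=1}^ps_j(u_j)\prod_{v\in J}\chi\big(g_v^{[p]}(u)\big),\qquad \mathbf C\mathbf e_u=S(u)\,\mathbf e_{H(u)}.$$
The sketch is $\Phi X=(\mathrm{Re}\,\mathbf CX,\mathrm{Im}\,\mathbf CX)$.

Taking $J=\emptyset$ recovers Definition 1. A set $A$ *splits* $v$ if $P_v$ meets both $A$ and its complement. Let $J_A$ be the set of nodes of $J$ split by $A$. The next lemma shows that a summary of $A$ needs to track only these nodes.

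**Lemma 1 (Merging).** Let $G_A=\mathbb Z_m\times(\mathbb F_2^6)^{J_A}$. There are linear maps $L_A:(\mathbb R^d)^{\otimes A}\to\mathbb C^{G_A}$ with $L_{[p]}=\mathbf C$, and bilinear operations $\star$, such that
$$L_{A\cup B}(X\otimes Y)=L_AX\star L_BY$$
for all disjoint $A,B$. This operation takes time $O(M\log M)$, where $M=D\cdot64^{|J_A|+|J_B|}$. In particular, $\operatorname{rank}T_A\le D\cdot64^{|J_A|}$.

*Proof.* Let $L_A\mathbf e_u$ have a single nonzero entry. Its position is $\big(\sum_{j\in A}h_j(u_j),(g_v^A(u))_{v\in J_A}\big)$ and its value is
$$\prod_{j\in A}s_j(u_j)\prod_{v\in J:\,P_v\subseteq A}\chi\big(g_v^A(u)\big).$$
To merge, embed $G_A$ and $G_B$ in $\mathbb Z_m\times(\mathbb F_2^6)^{J_A\cup J_B}$ by setting missing coordinates to zero, and convolve using the FFT. Then, for each $v\in J_A\cup J_B$ with $P_v\subseteq A\cup B$, multiply by $\chi$ of coordinate $v$ and sum that coordinate out.

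It suffices to check basis tensors. If $v\in J_A\setminus J_B$, then $P_v$ misses $B$, so $g_v^B=0$. The same holds with $A,B$ exchanged. Convolution therefore places $g_v^{A\cup B}$ in every coordinate $v$. The second step supplies the signs of exactly those nodes that lie within $A\cup B$ but within neither $A$ nor $B$. The coordinates that remain are those of $J_{A\cup B}$.

For the rank bound, take $B=[p]\setminus A$ and count real dimensions. ∎

**Theorem 2 (Upper bounds).** Let $\pi_1,\dots,\pi_k$ be orders of $[p]$, with $k\ge2$, and let $D$ be even.

**(a)** There is a sketch with variance at most $4/D$ and width at most $D\cdot2^{42p^{1-1/k}}$ on these orders. In each of them, it can be applied to $\mathbf x_1\otimes\cdots\otimes\mathbf x_p$ in time
$$O\Big(\sum_j\operatorname{nnz}(\mathbf x_j)\Big)+2^{O(p^{1-1/k})}D\log D.$$

**(b)** If $\log(kp)\le\ell\le p^{1-1/k}$, there is a sketch with width at most $2^{36\ell+1}$ on these orders and variance at most $2^p(9/16)^{\lfloor\ell p^{1/k}/21\rfloor}$.

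**(c)** For any nonempty family $\mathcal F$, there is a sketch with variance at most $4/D$ and width $D\cdot2^{O(\sigma(\mathcal F)\log^3p)}$ on $\mathcal F$.

*Proof.* In (a) and (c), $J$ is the set of all internal nodes. Lemma 3 below supplies the variance bounds, so by Lemma 1 it remains to find trees with few split nodes.

**Part (a).** Build a $k$-d tree. At depth $a$, sort each $P_v$ by $\pi_{1+(a\bmod k)}$ and divide it into two consecutive parts whose sizes differ by at most one. Internal nodes have depth less than $\log p$.

Let $A$ be a prefix of $\pi_i$. The parent of a split node is split. At a depth that uses $\pi_i$, a node has at most one split child. So $A$ splits at most $2^{a-\lfloor a/k\rfloor}\le2\cdot2^{a(1-1/k)}$ nodes of depth $a$. Summing over depths gives
$$|J_A|\le\frac{2p^{1-1/k}}{1-2^{-1/2}}\le7p^{1-1/k}.\tag{2}$$

**Time complexity.** A singleton splits at most $\lceil\log p\rceil$ nodes. Thus $L_{\{j\}}$ is a `CountSketch` into $D\cdot\mathrm{poly}(p)$ buckets, and it costs one hash evaluation per nonzero entry. Each of the $p-1$ merges joins a prefix to a singleton and costs $2^{O(p^{1-1/k})}D\log D$.

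**Part (b).** Use the same tree and $D=2$. Call a node with two leaf children a *cherry*. A subtree with two or three leaves has one cherry, and a larger subtree divides into parts with at least two leaves each. Hence there are at least $p/3$ cherries.

Put each cherry in $J$ independently with probability $\ell/(7p^{1-1/k})$. By (2), $\mathbb E|J_A|\le\ell$ for every prefix $A$. The Chernoff bound and a union bound give $|J_A|\le6\ell$ for all prefixes, except with probability $kp\,2^{-6\ell}<1/2$. A binomial variable is at least the floor of its mean with probability at least $1/2$. So some $J$ satisfies these bounds and has $|J|\ge\lfloor\ell p^{1/k}/21\rfloor$. Fix this $J$.

**Part (c).** We follow the reweighting method of Chazelle and Welzl (1989). Write $\sigma=\sigma(\mathcal F)$, and let $b$ be the VC dimension of $\mathcal F$. If $b\ge1$, then $\lceil\log b\rceil$ members of $\mathcal F$ separate the points of a shattered set, so $b\le\sigma(\lceil\log p\rceil+1)$. The bound $|\mathcal F|\le(p+1)^b$ (Sauer, 1972) gives $\log|\mathcal F|=O(\sigma\log^2p)$.

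We claim that, for any distribution on $\mathcal F$ and any $n\ge2$ points, some pair of the points is separated with probability at most $8\sigma\ln p/n$. This is trivial for $n\le4\sigma$. Otherwise, draw $t=\lceil n/\sigma\rceil-2\ge n/(2\sigma)$ independent sets. They have at most $\sigma(t+1)<n$ atoms, so some pair is always left unseparated. If $\delta$ is the least separation probability, then $1\le n^2e^{-\delta t}$, which proves the claim.

Start with all $p$ points and weight one on each set. While $n\ge2$ points remain, choose such a pair for the normalized weights and join it by an edge. Discard one endpoint, and double the weight of each set separating the pair. The edges form a spanning tree, and the final total weight is at most
$$|\mathcal F|\prod_{n=2}^p\big(1+8\sigma\ln p/n\big)=2^{O(\sigma\log^2p)}.$$
Thus every set separates $O(\sigma\log^2p)$ edges. It separates at most twice as many consecutive pairs in the depth-first order of this tree.

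Build a balanced binary tree on that order. Each split node contains a separated consecutive pair, and nodes of equal depth have disjoint leaf sets. Summing over the $\lceil\log p\rceil$ depths gives $|J_A|=O(\sigma\log^3p)$. ∎

**Remark (Tensor trains).** A train of bond dimension $r$ is built by updates $X'_\beta=\sum_{\alpha\le r}X_\alpha\otimes\mathbf x_{\alpha\beta}$. By Lemma 1, each update costs at most $r^2$ merges. So a train in any of the $k$ orders is sketched in time $O(pdr^2)+r^22^{O(p^{1-1/k})}D\log D$. With $D\ge12/\varepsilon^2$, Chebyshev's inequality shows that $\|\Phi X-\Phi Y\|^2$ is within a factor $1\pm\varepsilon$ of $\|X-Y\|^2$ with probability at least $2/3$.

We now prove the variance bounds used in Theorem 2. They hold for a tree of any shape.

**Lemma 3 (Variance).** If $J$ contains all internal nodes, the sketch has variance at most $4/D$. If $J$ consists of cherries, it has variance at most $2\big(2^p(9/16)^{|J|}-1\big)/D$.

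*Proof.* **Expectation.** Since $|S(u)|=1$, we have $\langle\Phi X,\Phi Y\rangle=\langle X,Y\rangle+\mathrm{Re}\,R$, where
$$R=\sum_{u\ne w}X_uY_w\,S(u)\overline{S(w)}\,\mathbf 1[H(u)=H(w)].$$
Averaging over the $s_j$ gives $\mathbb ER=0$. The variance is therefore at most $\mathbb E|R|^2$.

**Second moment.** Expand $|R|^2$ over pairs $u\ne w$ and $u'\ne z$. The product $S(u)\overline{S(w)}\,\overline{S(u')}S(z)$ averages to zero over the $s_j$ unless $\{u_j,z_j\}=\{w_j,u'_j\}$ as multisets for every $j$. In that case all the $s_j$ cancel.

Put $\Delta=\{j:u_j\ne z_j\}$. In a surviving term, $(w,u')=(u^U,z^U)$ is obtained from $(u,z)$ by exchanging the coordinates in a nonempty set $U\subseteq\Delta$. Both collision conditions then read $\sum_{j\in U}(h_j(u_j)-h_j(z_j))=0$. This event has probability $1/m$.

Fix $v\in J$ and put $\delta_j=g_{v,j}(u_j)+g_{v,j}(z_j)$. Let $\alpha_1$ and $\alpha_2$ be the sums of $\delta_j$ over $U\cap P_{v0}$ and $(\Delta\setminus U)\cap P_{v0}$. Define $\beta_1,\beta_2$ in the same way from $P_{v1}$. These four vectors are independent. Each is uniform if its index set is nonempty, and zero otherwise. The values of $g_v^{[p]}$ at $u,u^U,z^U,z$ have the form
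$$(\alpha,\beta),\quad(\alpha+\alpha_1,\beta+\beta_1),\quad(\alpha+\alpha_2,\beta+\beta_2),\quad(\alpha+\alpha_1+\alpha_2,\beta+\beta_1+\beta_2).$$
The product of their signs is $(-1)^{\alpha_1\cdot\beta_2+\alpha_2\cdot\beta_1}$. Its mean $\mu_v(U)$ depends only on $\Delta\cap P_v$ and $U\cap P_v$, and lies in $\{1,1/8,1/64\}$. The mean is at most $1/8$ when one child of $v$ meets $U$ and the other meets $\Delta\setminus U$. By independence,
$$\mathbb E|R|^2=\frac1m\sum_{u,z}\ \sum_{\emptyset\ne U\subseteq\Delta}X_uY_z\,X_{z^U}Y_{u^U}\prod_{v\in J}\mu_v(U).$$
Bound each product of four entries by $\frac12(X_u^2Y_z^2+X_{z^U}^2Y_{u^U}^2)$. For fixed $\Delta$ and $U$, the map $(u,z)\mapsto(z^U,u^U)$ permutes the pairs with difference set $\Delta$. For unit $X,Y$ we obtain
$$\mathbb E|R|^2\le\frac2D\Big(\max_\Delta Z(\Delta)-1\Big),\qquad Z(\Delta)=\sum_{U\subseteq\Delta}\prod_{v\in J}\mu_v(U).$$

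**Variance bound.** Suppose $J$ contains all internal nodes. Let $Z_v$ be the corresponding sum over $U\subseteq\Delta\cap P_v$, using only the subtree at $v$. We show that $Z_v\le3$ by induction.

At a leaf, $Z_v\le2$. If one child misses $\Delta$, then $Z_v$ equals the sum at the other child. Otherwise, the sets $U=\emptyset$ and $U=\Delta\cap P_v$ contribute one each. Every other $U$ separates some element of $\Delta\cap P_{v0}$ from some element of $\Delta\cap P_{v1}$, so $\mu_v(U)\le1/8$. Hence
$$Z_v\le2+\frac{Z_{v0}Z_{v1}-2}{8}\le2+\frac78<3.$$

If $J$ consists of cherries, then $Z(\Delta)$ factors. A selected cherry contributes at most $2+2/8=9/4$, and every other leaf contributes at most $2$. So $Z(\Delta)\le2^p(9/16)^{|J|}$. ∎

For $J=\emptyset$, this is the bound $(2^{p+1}-2)/D$ of Sharma et al. (2026).

## 5 Lower Bounds

In this section $\Phi$ is an arbitrary random linear map. No independence or hashing structure is assumed.

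**Theorem 4.** Suppose $\Phi$ has width at most $W$ on sets $A_1,\dots,A_t$ with $N$ atoms.

**(a)** If $\mathbb E\|\Phi X\|^2=1$ and $\operatorname{Var}\|\Phi X\|^2\le V$ for every unit rank-one tensor $X$, then
$$(1+V)\,W^{t+1}\ge\Big(\frac{2d}{d+2}\Big)^N.$$

**(b)** There is an absolute constant $c>0$ such that the following holds. If $d\ge50$ and $\Pr[\frac12\le\|\Phi X\|\le2]\ge\frac23$ for every unit tensor $X$, then
$$\log W\ge\frac{cN}{t+1}-1.$$

*Proof.* Keep one factor from each atom and fix the others to $\mathbf e_1$. This replaces each $T_{A_i}$ by a submatrix and preserves the hypotheses. So assume $N=p$. In (b), we may likewise assume $d=50$.

Let $\mathbf x_1,\dots,\mathbf x_p$ be independent and uniform on the sphere of radius $\sqrt d$. For a fixed $\Phi$ with array $T$, put $f=\Phi(\mathbf x_1\otimes\cdots\otimes\mathbf x_p)$. Then $\mathbb E_{\mathbf x}\|f\|^2=\|T\|^2$. Let $\mathbb E_U$ denote the average over $U\subseteq[p]$. Lemmas 6 and 7 below state that
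$$\mathbb E_U\,\mathcal E(U)\le(t+1)\log W\quad\text{when }\|T\|=1,\tag{3}$$
$$\mathbb E_{\mathbf x}\|f\|^4\ge\Big(\frac{2d}{d+2}\Big)^p\,\mathbb E_U\,Q_U(T).\tag{4}$$

**Part (a).** By (3), Jensen's inequality and homogeneity, $\mathbb E_UQ_U(T)\ge W^{-(t+1)}\|T\|^4$. The hypotheses give $\mathbb E_\Phi\|T\|^2=d^p$ and $\mathbb E_\Phi\mathbb E_{\mathbf x}\|f\|^4\le(1+V)d^{2p}$. Average (4) over $\Phi$ and use $\mathbb E_\Phi\|T\|^4\ge d^{2p}$.

**Part (b): fixing a good map.** Let $G$ be a standard Gaussian tensor. By averaging, some realization of $\Phi$ has success probabilities on $G$ and on $\bigotimes_j\mathbf x_j$ that sum to at least $4/3$. Here success means preserving the norm within a factor of two. Fix this realization. Both probabilities are at least $1/3$, so $\mathbb E\|f\|\ge d^{p/2}/6$.

Markov's inequality gives $\Pr[\|G\|^2>6d^p]\le1/6$. Hence $\Pr[\|\Phi G\|^2\le a]\ge1/6$ for $a=24d^p$. If $\rho_i$ are the singular values of $\Phi$, then
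$$\frac1{6e}\le\mathbb Ee^{-\|\Phi G\|^2/a}=\prod_i(1+2\rho_i^2/a)^{-1/2}\le\Big(\frac a{2\|T\|^2}\Big)^{1/2}.$$
Thus $\|T\|\le57d^{p/2}$. Rescale so that $\|T\|=1$. Then $\mathbb E\|f\|\ge\gamma:=1/342$.

**A correlated tensor of small purity.** Put $\xi=f/\|f\|$, with $\xi=0$ where $f=0$, and let
$$T'=\mathbb E[\xi\otimes\mathbf x_1\otimes\cdots\otimes\mathbf x_p].$$
The multilinear function with array $T'$ is $f'=\Pi^{\otimes p}\xi$, where $\Pi$ is the orthogonal projection onto linear functions on the sphere. Therefore $\|T'\|\le1$ and $\langle T,T'\rangle=\mathbb E\|f\|\ge\gamma$.

Let $\zeta$ be one coordinate of $\mathbf x_1$. For a scalar function $\varphi$, we have $\Pi\varphi=\langle\mathbf a,\cdot\rangle$ with $\mathbf a=\mathbb E[\varphi(\mathbf x_1)\mathbf x_1]$. Hölder's inequality gives $\|\mathbf a\|\le\|\varphi\|_4\|\zeta\|_{4/3}$. So $\|\Pi\|_{4\to4}\le\|\zeta\|_4\|\zeta\|_{4/3}$. For a standard Gaussian vector $\mathbf g\in\mathbb R^d$,
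$$\|\zeta\|_4^4=\frac{3d}{d+2},\qquad\|\zeta\|_{4/3}^4\le(\mathbb E|\zeta|)^2\,\mathbb E\zeta^2=\frac{2d}{\pi(\mathbb E\|\mathbf g\|)^2}\le\frac{2d}{\pi(d-1)}.$$
The first inequality is Hölder's. The last uses $\operatorname{Var}\|\mathbf g\|\le1$, which follows from the Gaussian Poincaré inequality.

Applying $\Pi$ to one variable at a time gives $\|\Pi^{\otimes p}\|_{4\to4}\le\|\Pi\|_{4\to4}^p$. This bound extends to vector-valued functions: take the inner product with a standard Gaussian vector and average the fourth powers. Hence
$$\mathbb E\|f'\|^4\le\Big(\frac{2d}{d+2}\,\theta\Big)^p,\qquad\theta=\frac{3d}{\pi(d-1)}<0.98.$$
Inequality (4) holds for every array. Applying it to $T'$ gives $\mathbb E_UQ_U(T')\le\theta^p$.

**Comparing the two tensors.** Put $\eta=\theta^{p/4}$. Divide the singular value decomposition of $T_U$ into the terms with $\lambda_i\ge\eta$ and the rest. The first part has nuclear norm at most $\eta^{-1/2}$. The second has squared Frobenius norm at most $\mathcal E(U)/\log(1/\eta)$. Since $\|T'_U\|_{\rm op}\le Q_U(T')^{1/4}$ and $\|T'\|\le1$,
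$$\gamma\le\langle T,T'\rangle\le\eta^{-1/2}Q_U(T')^{1/4}+\sqrt{\mathcal E(U)/\log(1/\eta)}.$$
Averaging over $U$, and using concavity and (3), yields
$$\gamma\le\theta^{p/8}+\sqrt{\frac{4(t+1)\log W}{p\log(1/\theta)}}.$$
For $p$ above an absolute constant $p_0$, the first term is at most $\gamma/2$, and so $(t+1)\log W\ge cp$. Taking $c\le1/p_0$ makes the claim trivial for smaller $p$. ∎

**Corollary 5 (Matching bounds).** In (i) and (ii), $k\ge2$ is fixed, $p$ is large, and constants may depend on $k$.

**(i)** For $d\ge3$, the least width of a sketch with variance at most $1$ is $2^{\Theta(p^{1-1/k})}$ for the worst $k$ orders. This also holds, with probability at least $0.95$, for $k$ independent uniformly random orders. For $d\ge50$, both statements remain true under the guarantee of Theorem 4(b).

**(ii)** Let $d\ge2p$ and $2(kp)^{36}\le W\le2^{p^{1-1/k}/(4k)}$. For the worst $k$ orders, the least variance at width at most $W$ is $2^{p-\Theta(p^{1/k}\log W)}$.

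**(iii)** For $d\ge3$ and any nonempty $\mathcal F$, the least width $W^*$ of a sketch with variance at most $1$ satisfies
$$\sigma(\mathcal F)\log(6/5)-1\ \le\ \log W^*\ \le\ O\big(\sigma(\mathcal F)\log^3p\big).$$

*Proof.* The upper bounds follow from Theorem 2. Take $D=4$ for variance $1$, take $D=32$ and apply Chebyshev's inequality for the distortion guarantee, and take $\ell=(\log W-1)/36$ in (ii). The lower bound in (iii) is Theorem 4(a).

For explicit orders, put $n=\lceil p^{1/k}\rceil$ and label the factors by distinct points of $[n]^k$. Let $\pi_i$ sort them by coordinate $i$. Then $t\le k(n-1)\le kp^{1/k}$ prefixes separate all the factors, so Theorem 4 applies with $N=p$. This gives the worst-case bounds in (i). If $d\ge2p$, then $(1+2/d)^p\le e$, and
$$1+V\ge e^{-1}\,2^p\,W^{-(kp^{1/k}+1)}.$$
In the range of (ii), the right side is at least $2^{p/2}/e$, which proves (ii).

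For random orders, put $n=\lceil(20p)^{1/k}\rceil$ and cut each order into at most $n$ blocks of size at most $\lceil p/n\rceil$. Two given factors share a block in one order with probability at most $1/n$. The expected number of pairs sharing a block in all $k$ orders is thus at most $p/40$. With probability at least $0.95$ there are at most $p/2$ such pairs, and then $N\ge p/2$. Apply Theorem 4 with $t\le k(n-1)$. ∎

**Remark.** Theorem 4(a) cannot give exponential growth for $d=2$. The map $\bigotimes_j\mathbf x_j\mapsto\prod_j(x_{j,1}+ix_{j,2})$ has width $2$ on every family and preserves the norms of rank-one tensors exactly.

It remains to prove (3) and (4).

**Lemma 6 (From a few cuts to a random cut).** Let $\|T\|=1$, and let $B_1,\dots,B_r\subseteq\{0\}\cup[p]$. If $U$ is a uniformly random union of their atoms in $\{0\}\cup[p]$, then
$$\mathbb E\,\mathcal E(U)\le\sum_{i=1}^r\mathcal E(B_i).$$
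Consequently, (3) holds if the width on $A_1,\dots,A_t$ is at most $W$ and these sets separate all points of $[p]$.

*Proof.* We use induction on $r$. For $r=0$, the set $U$ is empty or everything, and its entropy is zero.

For the inductive step, put $B=B_r$. Let $R,R'$ be independent uniformly random unions of the atoms of $B_1,\dots,B_{r-1}$. Then $U$ is distributed as the disjoint union $(R\cap B)\cup(R'\cap B^c)$, and
$$\begin{aligned}
\mathbb E\,\mathcal E(U)&\le\mathbb E\,\mathcal E(R\cap B)+\mathbb E\,\mathcal E(R'\cap B^c)\\
&=\mathbb E\big[\mathcal E(R\cap B)+\mathcal E(R^c\cap B^c)\big]\\
&=\mathbb E\big[\mathcal E(R\cap B)+\mathcal E(R\cup B)\big]\\
&\le\mathbb E\,\mathcal E(R)+\mathcal E(B).
\end{aligned}$$
Both inequalities follow from (1). The first equality holds because $R'$ and $R^c$ have the same law. The second uses invariance of $\mathcal E$ under complementation.

For (3), apply this to $A_1,\dots,A_t$ and $\{0\}$. Each has entropy at most $\log W$, and their atoms are singletons. By complementation, the average over subsets of $\{0\}\cup[p]$ equals the average over subsets of $[p]$. ∎

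**Lemma 7 (Fourth moment).** Inequality (4) holds for every real array $T$.

*Proof.* Let $F$ exchange the two factors of $\mathbb R^d\otimes\mathbb R^d$, and put $\omega=\sum_a\mathbf e_a\otimes\mathbf e_a$. The fourth moments of the sphere give
$$M:=\mathbb E\,(\mathbf x_1\otimes\mathbf x_1)(\mathbf x_1\otimes\mathbf x_1)^\top=\frac d{d+2}\,(I+F+\omega\omega^\top)\succeq\frac d{d+2}\,(I+F)\succeq0.$$
Tensor products preserve the order of positive semidefinite matrices. Write $F_U$ for the exchange of the two copies of every mode in $U$. With the identity acting on the output modes,
$$\mathbb E\|f\|^4=\big\langle T\otimes T,(I\otimes M^{\otimes p})\,T\otimes T\big\rangle\ge\Big(\frac d{d+2}\Big)^p\sum_{U\subseteq[p]}\langle T\otimes T,F_U\,T\otimes T\rangle.$$
The term indexed by $U$ equals $\operatorname{tr}\big((T_UT_U^\top)^2\big)=Q_U(T)$. ∎

## 6 Conclusion

A tensor sketch of constant variance needs polynomial width for one order and, in the worst case, width $2^{\Theta(p^{1-1/k})}$ for $k\ge2$ orders. At polynomial width and large $d$, two orders force variance $2^{p-o(p)}$, which CtR `TensorSketch` already attains for all orders.

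The upper bounds are asymptotic. We have not optimized the constant $42$ and claim no practical gain at small degree. The lower bounds concern linear summaries and inputs whose factors may differ. They do not cover sketches required to be accurate only on powers $\mathbf x^{\otimes p}$, or algorithms that store the factors separately.

Two questions remain open. The first is whether the factor $\log^3p$ in Corollary 5(iii) can be reduced. The second is whether a method that adapts to its input can estimate the distance between differently ordered tensor trains, to relative error, in polynomial time.

## References

- T. Ahle, M. Kapralov, J. Knudsen, R. Pagh, A. Velingker, D. Woodruff, A. Zandieh. Oblivious sketching of high-degree polynomial kernels. *SODA*, 2020.
- H. Avron, H. Nguyen, D. Woodruff. Subspace embeddings for the polynomial kernel. *NeurIPS*, 2014.
- J. Bentley. Multidimensional binary search trees used for associative searching. *Commun. ACM*, 1975.
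- C. Camaño, E. Epperly, R. Meyer, J. Tropp. Linear algebra at exponential scale via tensor network dimension reduction. arXiv:2606.15350, 2026.
- P. Cazeaux, M.-S. Dupuy, R. Figueroa Justiniano. Linear-scaling tensor train sketching. arXiv:2603.11009, 2026.
- B. Chazelle, E. Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete Comput. Geom.*, 1989.
- U. Feige, V. Mirrokni, J. Vondrák. Maximizing non-monotone submodular functions. *SIAM J. Comput.*, 2011.
- M. Florido-Llinàs, Á. Alhambra, R. Trivedi, N. Schuch, D. Pérez-García, J. I. Cirac. The product structure of MPS-under-permutations. arXiv:2410.19541, 2024.
- A. Harrow, A. Montanaro. Testing product states, quantum Merlin–Arthur games and tensor optimization. *J. ACM*, 2013.
- M. Hein, J. Eisert, H. Briegel. Multiparty entanglement in graph states. *Phys. Rev. A*, 2004.
- D. T. Lee, C. K. Wong. Worst-case analysis for region and partial region searches in multidimensional binary search trees and balanced quad trees. *Acta Informatica*, 1977.
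- E. Lieb, M. B. Ruskai. Proof of the strong subadditivity of quantum-mechanical entropy. *J. Math. Phys.*, 1973.
- L. Ma, E. Solomonik. Cost-efficient Gaussian tensor network embeddings for tensor-structured inputs. arXiv:2205.13163, 2022.
- N. Nisan. Lower bounds for non-commutative computation. *STOC*, 1991.
- R. Pagh. Compressed matrix multiplication. *ACM Trans. Comput. Theory*, 2013.
- N. Pham, R. Pagh. Fast and scalable polynomial kernels via explicit feature maps. *KDD*, 2013. See also arXiv:2505.08146.
- B. Rakhshan, G. Rabusseau. Tensorized random projections. *AISTATS*, 2020.
- N. Sauer. On the density of families of sets. *J. Combin. Theory Ser. A*, 1972.
- A. Sharma, M. A. Khan, R. Pratap, K. Kang. Improving TensorSketch using complex random variables. arXiv:2608.10523, 2026.
- J. Wacker, R. Ohana, M. Filippone. Complex-to-real sketches for tensor products with applications to the polynomial kernel. *AISTATS*, 2023.
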